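\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\Id}{\mathbf I}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Reverse Kron Reduction of Radial Networks\\ by Two Matrix Inversions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the admittance matrix of a multi-phase radial network can be
constructed from its Kron reduction, uniquely up to the labels of the hidden nodes. We assume
that all nodes and lines carry the same phases, that there are no shunts, that line admittances
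are symmetric with positive definite real part, and that hidden nodes have zero injection and
degree at least 3. Low proved this for uniform three-phase lines; we do not need uniformity.
The proof observes that every block of the full impedance matrix is the smallest of three blocks
between measured nodes. One inversion gives these blocks, and a second gives the topology and
the line admittances together. No induction and no theorem on tree metrics is used.
\end{abstract}

\section{Introduction}

\subsection{Motivation and summary}

Most junctions of a distribution feeder carry no meter. If these hidden nodes draw no current,
the voltages and currents at the measured nodes are related by the Kron reduction
\[
\bar Y \ := \ Y_{11}-Y_{12}Y_{22}^{-1}Y_{21}
\]
of the admittance matrix $Y$, where the subscripts 1 and 2 stand for measured and hidden nodes.
One would like to recover $Y$ from $\bar Y$ without knowing even the number of hidden nodes.

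The main result of Low \cite{Low} is an explicit construction of $Y$ from $\bar Y$ for a
three-phase tree without shunts, whose line admittances are symmetric with positive definite real
part and whose hidden nodes have degree at least 3. The construction has one further requirement.
Either sibling nodes can be recognized at every stage \cite[Assumption 3]{Low}, or the lines are
\emph{uniform}, meaning that their admittances are positive multiples of one matrix
\cite[Assumption 4]{Low}.

\paragraph{Summary.}
We prove the same result without that further requirement (Theorem \ref{thm:main}). Ground one
measured node and let $Z$ be the impedance matrix of the whole network. The proof has three parts.
\begin{enumerate}
\item Inverting the grounded $\bar Y$ gives the blocks $Z[i,j]$ between measured nodes. This part
is known.
\item Every node is the point $i\wedge j$ at which the paths from the grounded node to two
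measured nodes $i,j$ (possibly equal) last meet, and
\begin{equation}\label{eq:min}
Z[i\wedge j,\,k\wedge l] \ = \ \min\{Z[i,j],\,Z[i,k],\,Z[i,l]\},
\end{equation}
where blocks are compared by the real part of their trace.
\item The table of these minima is therefore $Z$ with some rows and columns repeated. Deleting
the repetitions and inverting gives $Y$.
\end{enumerate}
The tree is never assembled node by node. It appears at the end as the sparsity pattern of an
inverse matrix.

\paragraph{Organization and notation.}
Section \ref{sec:problem} sets up the problem, Section \ref{sec:Z} proves parts 1 and 2, and
Section \ref{sec:alg} proves part 3. Section \ref{sec:sibling}, which the main proof does not use,
shows that the sibling test of \cite{Low} also holds without uniform lines. None of the proofs
relies on a cited result.

Matrices are divided into $p\times p$ blocks, where $p\geq1$ is the number of phases ($p=3$ in
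\cite{Low}). The $(u,v)$th block of $A$ is $A[u,v]$, and $A^\circ$ is $A$ without its first row
block and first column block. We write $\Id$ for an identity matrix, $\delta_{uv}$ for the
Kronecker delta and $A^{\sf H}$ for the conjugate transpose. The \emph{minimum} of a list of blocks
is the first block in the list with the smallest value of $\re\tr$.

\subsection{Prior work}

\noindent\emph{Admittance methods.}
Yuan, Low, Ardakanian and Tomlin \cite{Yuan} solve the single-phase problem by working on $\bar Y$
directly. The three-phase extension \cite[Sections 3--6]{Low} splits the graph of $\bar Y$ into
cliques, finds a group of siblings in a clique, restores their parent, repeats until the clique is
exhausted, and then joins the resulting trees. Our construction has none of these steps.

\medskip\noindent\emph{Impedance methods.}
It is well known that an entry of $Z$ is the impedance of a common path. See \cite{KNS} for scalar
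weights, and \cite[Theorem 1]{BDM} and \cite{GM} for matrix weights. Gernandt and Rohleder
\cite{GR} use this to compute the distances between the leaves of a positively weighted tree from
its Kron reduction. They then invoke the theorem that such distances determine the tree
\cite{HY,Buneman}. Park et al.\ \cite{Park} and Li et al.\ \cite{Li} pass impedance distances to
the recursive grouping algorithm of \cite{Choi}; the three-phase version in \cite{Li} reduces to a
scalar model using impedance ratios that are assumed known. Cavraro and Kekatos \cite{CK} rebuild a
single-phase feeder recursively from the level sets of its resistance matrix. Fang et al.\
\cite{Fang} identify three-phase topologies from estimated voltage sensitivities.

The shortest route to Low's theorem that we know of in earlier work is along these lines. One
computes the measured part of $Z$, extracts scalar distances, and proves or cites a theorem that
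reconstructs a tree from distances. We keep the first step, which is Lemma \ref{lem:inverse}. The
rest is replaced by Lemma \ref{lem:min} and the fact that an invertible matrix has distinct rows.

\medskip\noindent\emph{Tree metrics and ultrametric matrices.}
Naming a branch point by leaves whose paths meet there is classical \cite{Buneman,SS}. For scalar
weights, \eqref{eq:min} is a variant of the minimum formula for Gromov products that is used to
embed a $0$-hyperbolic space in a tree \cite[Chapter 2]{Chiswell}. Dellacherie, Mart\'inez and San
Mart\'in \cite{DMS} study an ultrametric matrix by extending it to a tree matrix, whose inverse is
supported on the tree. These ideas are not ours. What we add is the use of \eqref{eq:min} to write
down the extended matrix directly, with matrix-valued weights, so that an inversion does the work
of tree reconstruction.

\section{Network identification problem}\label{sec:problem}

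This section recalls the model of \cite{Low} and checks that the Kron reduction exists.

\subsection{Admittance matrix $Y$}

A network is a graph $G=(N,E)$ with at least one line, in which every node and line carries the
same $p$ phases. Each line $e=(u,v)$ has a series admittance
$y_e=y_{uv}=y_{vu}\in\mathbb C^{p\times p}$, and there are no shunts. The admittance matrix $Y$
maps nodal voltages $V_u\in\mathbb C^p$ to current injections:
\begin{equation}\label{eq:Y}
(YV)_u \ = \ \sum_{w:\,(u,w)\in E} y_{uw}\,(V_u-V_w).
\end{equation}
The blocks in each row and in each column of $Y$ sum to zero.

\begin{assumption}[Lines]\label{as:lines}
$G$ is a tree, and $y_e=y_e^{\sf T}$ and $\re y_e\succ0$ for every line $e$. \qed
\end{assumption}

\subsection{Hidden nodes and Kron reduction $\bar Y$}

The nodes are divided into a set $M$ of measured nodes, numbered $1,\dots,m$, and a set $H$ of
hidden nodes, numbered after them. A matrix $A$ indexed by $N$ splits accordingly into
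$A_{11},A_{12},A_{21},A_{22}$.

\begin{assumption}[Hidden nodes]\label{as:hidden}
Each hidden node injects no current and has at least 3 neighbors. \qed
\end{assumption}

In particular all leaves are measured, so $m\geq2$. The following facts are standard; compare
\cite[Lemma 1]{Low} and \cite{KP}.

\begin{lemma}[Positivity]\label{lem:pos}
Suppose Assumptions \ref{as:lines} and \ref{as:hidden} hold.
\begin{enumerate}
\item Each $y_e$ is invertible, and the impedance $z_e:=y_e^{-1}$ satisfies $\re\tr z_e>0$.
\item $Y_{22}$ is invertible.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry $y_e+y_e^{\sf H}=2\re y_e\succ0$, so $\re(x^{\sf H}y_ex)>0$ for all $x\neq0$. Hence
$y_e$ is invertible and $z_e+z_e^{\sf H}=z_e(y_e+y_e^{\sf H})z_e^{\sf H}\succ0$. Taking the trace
gives part 1. If $Y_{22}V=0$, extend $V$ by zero on $M$. Then
\[
0 \ = \ \re\left(V^{\sf H}YV\right)
\ = \ \sum_{(u,v)\in E}\re\left((V_u-V_v)^{\sf H}y_{uv}(V_u-V_v)\right).
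\]
So $V$ is constant on the connected graph $G$, and therefore zero.
\end{proof}

Thus $\bar Y:=Y_{11}-Y_{12}Y_{22}^{-1}Y_{21}$ is well defined, with $\bar Y=Y$ if $H$ is empty.

\paragraph{Identification problem:}
Construct $Y$, up to the labels of the hidden nodes, from exact knowledge of $\bar Y$ alone.

\section{Structure of the impedance matrix $Z$}\label{sec:Z}

In this section we show that $\bar Y$ determines the measured blocks of $Z$ and that every other
block of $Z$ is a copy of one of them. Root $G$ at the measured node 1, and let $P_u$ be the set of
lines on the path from the root to $u$. Define
\[
Z[u,v] \ := \ \sum_{e\in P_u\cap P_v} z_e, \qquad u,v\in N .
\]
Since $P_1$ is empty, the first row block and the first column block of $Z$ are zero.

\subsection{Measured blocks}

\begin{lemma}[Common paths]\label{lem:inverse}
Under Assumptions \ref{as:lines} and \ref{as:hidden}, $Y^\circ Z^\circ=\Id$ and
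$\bar Y^\circ Z_{11}^\circ=\Id$.
\end{lemma}

\begin{proof}
Fix a node $v$. If line $e$ joins a node $u$ to its parent $w$, then $P_u$ is $P_w$ with $e$
added, so $y_e(Z[u,v]-Z[w,v])$ equals $\Id$ if $e\in P_v$ and $0$ otherwise. Now apply
\eqref{eq:Y} to the $v$th column block of $Z$. Each line of $P_v$ contributes $\Id$ at its child
end and $-\Id$ at its parent end, and the other lines contribute nothing. The contributions cancel
except at the two ends of the path:
\[
(YZ)[u,v] \ = \ (\delta_{uv}-\delta_{u1})\,\Id, \qquad u,v\in N .
\]
For hidden $u$ and measured $v$ this says $Y_{21}Z_{11}+Y_{22}Z_{21}=0$. Hence
$\bar YZ_{11}=Y_{11}Z_{11}+Y_{12}Z_{21}=(YZ)_{11}$, that is,
\begin{equation}\label{eq:barYZ}
(\bar YZ_{11})[u,v] \ = \ (\delta_{uv}-\delta_{u1})\,\Id, \qquad u,v\in M .
\end{equation}
The first row block of $Z$ is zero, so the two displays restricted to $u,v\neq1$ are the two claims.
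\end{proof}

\subsection{Hidden blocks}

Let $i\wedge j$ be the last node common to the paths from the root to $i$ and to $j$, so that
$P_{i\wedge j}=P_i\cap P_j$. We say that the pair $(i,j)$ \emph{names} the node $i\wedge j$.

\begin{lemma}[Minimum formula]\label{lem:min}
Suppose Assumptions \ref{as:lines} and \ref{as:hidden} hold.
\begin{enumerate}
\item Every node is named by a pair of measured nodes.
\item $Z[i\wedge j,\,k\wedge l]=\min\{Z[i,j],\,Z[i,k],\,Z[i,l]\}$ for all nodes $i,j,k,l$.
\end{enumerate}
\end{lemma}

\begin{proof}
A measured node $i$ is named by $(i,i)$. A hidden node has at least two children. Choose a leaf of
$G$ in the subtree of each of two children; these leaves are measured and name the hidden node.

The sets $P_i\cap P_j$, $P_i\cap P_k$ and $P_i\cap P_l$ are initial segments of the single path
$P_i$. The shortest of them is therefore their intersection, which is
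$P_{i\wedge j}\cap P_{k\wedge l}$. By Lemma \ref{lem:pos}, the sum of $z_e$ over a longer segment
has strictly larger $\re\tr$. So the minimum is the sum over the shortest segment.
\end{proof}

\section{Identification algorithm}\label{sec:alg}

We now state the construction and prove that it is correct.

\paragraph{Algorithm 1: reverse Kron reduction.}
\begin{enumerate}
\item[] \textbf{Given}: $\bar Y\in\mathbb C^{pm\times pm}$.
\item[] Step 1 (invert): Set $\bar Z:=\diag\big(0,(\bar Y^\circ)^{-1}\big)$, where $0$ is a
$p\times p$ block.
\item[] Step 2 (take minima): List all ordered pairs of measured nodes, starting with
$(1,1),\dots,(m,m)$. Form the block matrix $W$ indexed by this list:
\[
W[(i,j),(k,l)] \ := \ \min\{\bar Z[i,j],\,\bar Z[i,k],\,\bar Z[i,l]\}.
\]
\item[] Step 3 (delete repetitions): Keep the pairs whose row block in $W$ differs from all earlier
row blocks. Let $\hat Z$ be the principal submatrix of $W$ on these pairs.
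\item[] Step 4 (invert): Set $\hat Y^\circ:=(\hat Z^\circ)^{-1}$. Add a first row block and a first
column block so that the blocks in each row and in each column sum to zero.
\item[] \textbf{Return}: the resulting matrix $\hat Y$.
\end{enumerate}

\begin{theorem}[Reverse Kron reduction]\label{thm:main}
Under Assumptions \ref{as:lines} and \ref{as:hidden}, both inverses in Algorithm 1 exist and
$\hat Y=Y$ up to the labels of the hidden nodes. In particular, two networks that satisfy these
assumptions and have the same Kron reduction differ only in the labels of their hidden nodes.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:inverse}, $\bar Y^\circ$ is invertible and $\bar Z=Z_{11}$. By Lemma
\ref{lem:min},
\[
W[(i,j),(k,l)] \ = \ Z[i\wedge j,\,k\wedge l],
\]
and every node is named by some pair in the list. The row blocks of $Z$ are distinct, because the
first is zero and $Z^\circ$ is invertible. So two pairs have the same row block in $W$ exactly when
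they name the same node. Step 3 therefore keeps one name for each node, starting with the measured
nodes in their given order. If we label the hidden nodes in the order of their kept names, then
$\hat Z=Z$. Lemma \ref{lem:inverse} gives $\hat Y^\circ=Y^\circ$, and the zero block sums give
$\hat Y=Y$. The last assertion follows because the algorithm reads only $\bar Y$.
\end{proof}

\begin{example}[Two hidden nodes]
Take $p=1$, $m=4$ and
\[
\bar Y=\frac18\begin{bmatrix}5&-3&-1&-1\\-3&5&-1&-1\\-1&-1&5&-3\\-1&-1&-3&5\end{bmatrix},
\qquad\text{so that}\qquad
\bar Z^\circ=\begin{bmatrix}2&1&1\\1&3&2\\1&2&3\end{bmatrix}.
\]
List the pairs $(i,j)$ with $i\neq j$ in lexicographic order. Of these, Step 3 keeps only $(2,3)$
and $(3,4)$, which become nodes 5 and 6:
\[
\hat Z^\circ=\left[\begin{array}{ccc|cc}
2&1&1&1&1\\1&3&2&1&2\\1&2&3&1&2\\ \hline 1&1&1&1&1\\1&2&2&1&2\end{array}\right],
\qquad
\hat Y^\circ=\left[\begin{array}{rrr|rr}
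1&0&0&-1&0\\0&1&0&0&-1\\0&0&1&0&-1\\ \hline -1&0&0&3&-1\\0&-1&-1&-1&3\end{array}\right].
\]
The network has lines $(1,5)$, $(2,5)$, $(5,6)$, $(3,6)$ and $(4,6)$, each of admittance 1. \qed
\end{example}

\begin{remark}[Cost]
There is no need to store $W$. By Lemma \ref{lem:pos}, $Z[u,u]=Z[u,v]$ holds exactly when
$P_u\subseteq P_v$. So pairs $a$ and $b$ name the same node exactly when $W[a,a]=W[a,b]=W[b,b]$.
Counting degrees gives $2(m+|H|-1)\geq m+3|H|$, or $|H|\leq m-2$. Each of the $m^2$ pairs is thus
tested against fewer than $2m$ kept pairs, and for fixed $p$ the algorithm takes $O(m^3)$ exact
arithmetic operations and comparisons. \qed
\end{remark}

\begin{remark}[Variants of the model]\leavevmode
\begin{enumerate}
\item As in \cite{Low}, one may assume $\im y_e\prec0$ on all lines instead of $\re y_e\succ0$.
In that case apply Theorem \ref{thm:main} to $\sqrt{-1}\,Y$, whose Kron reduction is
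$\sqrt{-1}\,\bar Y$.
\item The proofs in \cite{Low}, like ours, take all nodes and lines to carry the same phases. An
extension to missing phases is mentioned there without proof, but it needs an additional
hypothesis. Join a three-phase hidden node to a three-phase measured root by a line of impedance
$t\Id$, and to three single-phase measured leaves, one on each phase, by lines of impedance $1-t$.
The hidden node has degree 4, yet $\bar Y$ describes three uncoupled unit impedances for every
$t\in(0,1)$. \qed
\end{enumerate}
\end{remark}

\section{Identification of sibling nodes}\label{sec:sibling}

Uniform lines enter \cite{Low} through the test for siblings in \cite[Theorem 6]{Low}. Algorithm 1
does not need that test, but \eqref{eq:barYZ} proves it in a few lines, again without uniformity.

\begin{theorem}[Sibling test]
Suppose Assumptions \ref{as:lines} and \ref{as:hidden} hold, $H$ is nonempty, and every measured
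node is a leaf. Distinct measured nodes $i$ and $j$ have a common neighbor if and only if there is
a nonsingular $\gamma\in\mathbb C^{p\times p}$ with
\begin{equation}\label{eq:sib}
\bar Y[i,k] \ = \ \gamma\,\bar Y[j,k], \qquad k\in M\setminus\{i,j\}.
\end{equation}
\end{theorem}

\begin{proof}
If $h$ is the common neighbor, then $\bar Y[i,k]=y_{ih}\,(Y_{22}^{-1}Y_{21})[h,k]$ for
$k\in M\setminus\{i,j\}$, and likewise for $j$. So \eqref{eq:sib} holds with
$\gamma=y_{ih}y_{jh}^{-1}$.

Conversely, assume \eqref{eq:sib} and number the measured nodes so that $j=1$ is the root. In
\eqref{eq:barYZ}, subtract $\gamma$ times row block 1 from row block $i$. Because of
\eqref{eq:sib} and $Z[1,v]=0$, only one term remains on the left:
\[
\big(\bar Y[i,i]-\gamma\,\bar Y[1,i]\big)\,Z[i,v] \ = \ \gamma, \qquad v\in M\setminus\{1,i\}.
\]
Such $v$ exist since $H$ is nonempty. As $\gamma$ is nonsingular, so is the first factor, and
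$Z[i,v]$ does not depend on $v$. By Lemma \ref{lem:pos}, neither does the node $i\wedge v$. But each
interior node of the path from 1 to $i$ is hidden, so it has a child off the path and equals
$i\wedge v$ for a leaf $v$ in the subtree of that child. The path therefore has exactly one interior
node, which is the common neighbor.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Low} S.~H. Low. Reverse Kron reduction of multi-phase radial network.
arXiv:2403.17391, 2024.

\bibitem{Yuan} Y.~Yuan, S.~H. Low, O.~Ardakanian and C.~J. Tomlin. Inverse power flow problem.
\emph{IEEE Transactions on Control of Network Systems}, 2023. arXiv:1610.06631.

\bibitem{KNS} S.~Kirkland, M.~Neumann and B.~L. Shader. Characteristic vertices of weighted trees
via Perron values. \emph{Linear and Multilinear Algebra}, 40:311--325, 1996.

\bibitem{BDM} M.~Bariya, D.~Deka and A.~von Meier. Guaranteed phase \& topology identification in
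three phase distribution grids. arXiv:2008.01255, 2020.

\bibitem{GM} S.~Ganesh and S.~Mohanty. Trees with matrix weights: Laplacian matrix and
characteristic-like vertices. arXiv:2009.05996, 2020.

\bibitem{GR} H.~Gernandt and J.~Rohleder. A Calder\'on type inverse problem for tree graphs.
arXiv:2002.03670, 2020.

\bibitem{HY} S.~L. Hakimi and S.~S. Yau. Distance matrix of a graph and its realizability.
\emph{Quarterly of Applied Mathematics}, 22:305--317, 1965.

\bibitem{Buneman} P.~Buneman. The recovery of trees from measures of dissimilarity. In
\emph{Mathematics in the Archaeological and Historical Sciences}, pages 387--395. Edinburgh
University Press, 1971.

\bibitem{Park} S.~Park, D.~Deka and M.~Chertkov. Exact topology and parameter estimation in
distribution grids with minimal observability. arXiv:1710.10727, 2017.

\bibitem{Li} H.~Li, Y.~Weng, Y.~Liao, B.~Keel and K.~E. Brown. Robust hidden topology
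identification in distribution systems. arXiv:1902.01365, 2019.

\bibitem{Choi} M.~J. Choi, V.~Y.~F. Tan, A.~Anandkumar and A.~S. Willsky. Learning latent tree
graphical models. \emph{Journal of Machine Learning Research}, 12:1771--1812, 2011.

\bibitem{CK} G.~Cavraro and V.~Kekatos. Graph algorithms for topology identification using power
grid probing. arXiv:1803.04506, 2018.

\bibitem{Fang} L.~Fang, A.~B. Pengwah, L.~L.~H. Andrew, R.~Razzaghi and M.~A. Mu\~noz. Three-phase
voltage sensitivity estimation and its application to topology identification in low-voltage
distribution networks. \emph{International Journal of Electrical Power and Energy Systems},
158:109949, 2024.

\bibitem{SS} C.~Semple and M.~Steel. \emph{Phylogenetics}. Oxford University Press, 2003.

\bibitem{Chiswell} I.~Chiswell. \emph{Introduction to $\Lambda$-Trees}. World Scientific, 2001.

\bibitem{DMS} C.~Dellacherie, S.~Mart\'inez and J.~San Mart\'in. Ultrametric and tree potential.
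arXiv:0705.0967, 2007.

\bibitem{KP} A.~M. Kettner and M.~Paolone. On the properties of the compound nodal admittance
matrix of polyphase power systems. arXiv:1712.08764, 2017.

\end{thebibliography}

\end{document}
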